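# Betweenness Centrality: Nearly Quadratically Many Simple-Path Comparisons Suffice in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing betweenness centrality requires $\Omega(nm)$ comparisons of path weights in directed graphs with $n$ vertices and $m$ edges. We ask how many are required in undirected graphs. We present *a randomized algorithm* that never errs, compares only simple paths, and finds all shortest paths and the betweenness of all vertices with $n^2\log^{O(1)}n$ expected comparisons. This is optimal for dense graphs up to the polylogarithmic factor. As a bound on comparisons, the undirected lower bound conjectured by Karger, Koller and Phillips is therefore false, even when paths may not repeat vertices. In contrast, we prove that strongly connected directed graphs can require $\Omega(nm)$ comparisons of simple paths. Our bounds count comparisons, not running time.

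## 1 Introduction

The betweenness of a vertex measures the share of shortest paths that run through it [8]. It depends on the edge weights only through which paths are lighter than which. The standard algorithm of Brandes [4] needs no other information, and makes $O(nm+n^2\log n)$ comparisons between simple paths.

Karger, Koller and Phillips [12] proved that All Pairs Shortest Paths (APSP) requires $\Omega(nm)$ path comparisons in directed graphs. Kintali [14] carried the bound over to betweenness, and recorded their conjecture that similar bounds hold in undirected graphs. Kawarabayashi, Kohara and Masuda [13] recently matched the directed bound for APSP with $O(nm)$ comparisons.

Fewer queries suffice if other linear combinations of the weights can be tested. Fredman [7] solved APSP with $O(n^{2.5})$ such tests. Kane, Lovett and Moran [11] gave near-optimal decision trees for many problems by sorting a sample of linear forms and *inferring* the signs of the rest. Cohen-Addad et al. [6] used inference to find the lightest member of one set family by comparing its members. Outside the path-comparison model, APSP can now be solved in truly subcubic time [1]. We know of no earlier $o(nm)$ worst-case bound for undirected graphs that uses only comparisons of simple paths.

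### 1.1 Betweenness Centrality

Unless stated otherwise, $G(V,E)$ is a connected undirected graph without loops or parallel edges. It has $n\ge 3$ vertices, $m$ edges and positive real weights $w$. A *walk* may repeat vertices and a *simple path* may not. We put $L=\lceil\log_2 n\rceil$, and $\tilde O$ hides a factor $L^{O(1)}$. Signs take the three values $-,0,+$.

Let $d(s,t)$ be the distance from $s$ to $t$. Let $\lambda_{st}$ count the shortest paths from $s$ to $t$, and let $\lambda_{st}(v)$ count those through $v$. Then

$$BC(v)=\sum_{s\ne v\ne t}\frac{\lambda_{st}(v)}{\lambda_{st}}.$$

The *predecessors* of $v$ from $s$ are

$$P_s(v)=\{u: uv\in E,\ d(s,u)+w(uv)=d(s,v)\}.$$

We call the computation of these sets the **forward pass**. They describe all shortest paths, ties included. Hence they determine every $BC(v)$ with no further access to the weights.

### 1.2 Our Results

Our main result (Theorem 4.9) uses only comparisons of simple paths. After $\tilde O(m)$ comparisons of preprocessing, the forward pass in an undirected graph takes $\tilde O(n)$ expected comparisons *per source*. Thus betweenness takes $\tilde O(n^2)$, which is polynomially below $nm$ whenever $m\ge n^{1+\varepsilon}$. The exponent of the logarithm is large, and we have not optimized it.

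The model is sometimes taken to allow walks, as in [13]. In that case a short reduction to [11] gives $O(m\log^3 n)$ comparisons, also in strongly connected directed graphs. The worst-case bounds for betweenness are as follows.

| Graphs | Walks compared | Only simple paths compared |
|---|---|---|
| Directed | $\Omega(nm)$ [12, 14] | $\Omega(nm)$ [12, 14] |
| Strongly connected | $O(m\log^3n)$ | $\Omega(nm)$ |
| Undirected | at least $m-n+1$; $O(m\log^3n)$ | at least $m-n+1$; $\tilde O(n^2)$ expected |

The middle row shows that the restriction to simple paths matters. The decision trees of [11] need to add the weights of two unrelated paths. If these cross, four edges at one vertex are counted positively, and no comparison of simple paths does that.

We avoid the difficulty by never combining paths from different sources. We first learn the signs of alternating weight sums around a random family of short cycles. We then show that this knowledge lets each source infer most of its comparisons from a sorted sample.

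## 2 Lower Bounds

**Definition 2.1** (Path-comparison algorithm, after [12])**.** The algorithm knows $G$ but not $w$. A *comparison* names two walks and returns the sign of the difference of their weights. All other computation is free. A *simple-path algorithm* names only simple paths. A randomized algorithm must be correct on every run.

### 2.1 Undirected Graphs

Take a star with centre $z$ and $n-1$ edges of weight 2. Add $m-n+1$ edges of weight 5 between its leaves. Every shortest path between two leaves passes through $z$.

Suppose a run makes fewer than $m-n+1$ comparisons. Then some nonzero rational vector $y$, supported on the added edges, can be added to $w$ without changing any compared difference. Scale $y$ so that its entries lie in $[-2,2]$ and one equals $-2$. Under $w+y$ all answers are the same. But two leaves are now joined by an edge of weight 3, so $BC(z)$ is smaller. We obtain the following theorem.

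**Theorem 2.2.** *For $n-1\le m\le\binom n2$, there is an undirected graph with $n$ vertices and $m$ edges on which betweenness requires $m-n+1$ comparisons, even if walks are allowed.*

### 2.2 Strongly Connected Graphs

We start from the tripartite graph of [12] and add a return route that uses up the whole middle layer. Let $2\le q\le p$. The vertices are $u_1,\dots,u_p$, $v_1,\dots,v_q$ and $t_1,\dots,t_p$. The *light* edges are all $(u_i,v_k)$ and $(v_k,t_l)$. The *heavy* edges are all $(t_l,v_1)$, $(v_k,v_{k+1})$ and $(v_q,u_i)$. The graph is strongly connected.

Assign distinct numbers of the form $4^{q+2}3^r$, in increasing order, first to parameters $\gamma_k$, then to parameters $\alpha_i,\beta_l$, and last to the heavy edges as their *base weights*. The base weights of $(u_i,v_k)$ and $(v_k,t_l)$ are $\alpha_i+\gamma_k$ and $\beta_l-\gamma_k$. The weight of an edge is its base weight, plus a *bonus* of $4^k$ if it is a light edge at $v_k$.

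Deleting the light edges of a simple path leaves *runs*, which may be single vertices. If a run leads from a $t$ to a $u$, it has every $v_k$ in its interior, and the path has no light edge. Otherwise each run has one of the types

$$uu,\quad vu,\quad vv,\quad tv,\quad tt,$$

according to its first and last vertex. A run of type $vu$ contains $v_q$ and one of type $tv$ contains $v_1$, so neither type repeats. It follows that every light edge leads to a strictly later type.

A simple path therefore has at most four light edges and at most one *crossing*, that is, a subpath $(u_i,v_k,t_l)$. Its total bonus is below $4^{q+2}$, so bonuses matter only between paths of equal base weight.

In the base weight of a simple path, each assigned number has coefficient $-1$, $0$ or $1$. The base weight determines these coefficients. So it determines the heavy edges, the $u_i$ and $t_l$ that have a light edge, and the $v_k$ that have exactly one. It also determines the number of crossings, which is the number of $\alpha_i$ with coefficient 1 minus the number of $\gamma_k$ with coefficient 1. The order of the runs is forced. Hence two nonempty simple paths of equal base weight differ at most in the middle vertex of their crossing.

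The shortest path from $u_i$ to $t_l$ is $(u_i,v_1,t_l)$. Suppose a crossing $(u_i,v_k,t_l)$ with $k\ge2$ occurs in no compared path, and remove the bonus from its two edges. Every other crossing, with middle vertex $v_{k'}$ say, now has bonus $4^{k'}$ or $2\cdot4^{k'}$. These crossings remain ordered by $k'$, so no answer changes.

Shortest paths are unique before and after the modification. They change only by moving the middle vertex of a crossing to $v_k$. No pair gains $v_1$, and the pair $(u_i,t_l)$ loses it, so $BC(v_1)$ decreases. A correct algorithm must therefore examine all $p^2(q-1)$ such crossings, at most two per comparison.

**Theorem 2.3.** *For $2\le q\le p$, there is a strongly connected directed graph with $n=2p+q$ vertices and $m=\Theta(pq)$ edges on which every simple-path algorithm for betweenness needs $p^2(q-1)/2=\Omega(nm)$ comparisons.*

## 3 A Method for Walks

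We use the following theorem of Kane, Lovett and Moran.

**Theorem 3.1** ([11, Corollary 1.9])**.** *Let $\mathcal H\subset\mathbb Z^k$ be a finite set of vectors with entries in $[-B,B]$. For unknown $x\in\mathbb R^k$, a deterministic decision tree finds the signs of all $\langle h,x\rangle$, $h\in\mathcal H$, with $O(k\log(kB)\log|\mathcal H|)$ queries. Each query asks for the sign of $\langle h,x\rangle$ or $\langle h-h',x\rangle$ with $h,h'\in\mathcal H$.*

Let $G$ be connected and undirected, or strongly connected. Consider polynomially many forms $w(X)-w(Y)$, where $X$ and $Y$ are walks of $O(n)$ edges with the same start and the same end. Given two such pairs $(X,Y)$ and $(X',Y')$, take a walk $R$ from the end of $X$ to the start of $X'$. Then

$$\big(w(X)-w(Y)\big)-\big(w(X')-w(Y')\big)=w(XRY')-w(YRX').$$

So each query of Theorem 3.1 is one comparison, and all the signs cost $O(mL^2)$ comparisons.

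Suppose we have, for each pair of vertices, a lightest walk of at most $2^r$ edges if one exists. One application, to all pairs of concatenations with the same endpoints, gives the same for $2^{r+1}$. After $L$ applications we have a shortest path for every pair. One more tests every equation $d(s,u)+w(uv)=d(s,v)$.

**Theorem 3.2.** *In connected undirected graphs and strongly connected directed graphs, the forward pass can be done deterministically with $O(m\log^3n)$ comparisons of walks.*

## 4 A Randomized Algorithm for Simple Paths

From now on $G$ is undirected and every comparison is between simple paths. We use the parameters

$$g=64L^3,\qquad \ell=(L+2)g,\qquad Q=4\ell,\qquad \kappa=12Q,$$

$$\tau=24Q^{12},\qquad D=864L\tau,\qquad \eta=\frac1{5Q^6}.$$

All of them, and $1/\eta$, are $L^{O(1)}$.

### 4.1 Preprocessing

The first lemma follows Mader's argument for highly connected subgraphs [15].

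**Lemma 4.1.** *The edges of $G$ can be partitioned into subgraphs $H$, called pieces, each a single edge or $\kappa$-connected, with $\sum_H|V(H)|\le\kappa^2n$.*

*Proof.* A graph on at most $\kappa$ vertices is split into single edges, with total at most $\kappa^2$. For graphs on $n'\ge\kappa$ vertices we prove the bound $\kappa^2(n'-\kappa+1)$ by induction. A $\kappa$-connected graph is one piece. Any other graph with $n'>\kappa$ has a separator of exactly $\kappa-1$ vertices. It is then the edge-disjoint union of two graphs on $n_1,n_2\in[\kappa,n'-1]$ vertices, with $n_1+n_2=n'+\kappa-1$. Their bounds add up to the claimed one. ∎

**Theorem 4.2** (Thomas and Wollan [18])**.** *In a $10k$-connected graph, any $k$ disjoint pairs of vertices can be joined by $k$ vertex-disjoint paths.*

Let $h$ be even, $4\le h\le Q$, and let $\chi:V\to\mathbb Z_h$ be a colouring. A cycle $C=v_0\cdots v_{h-1}$ is *aligned* if $\chi(v_i)=i$ for all $i$. Its *alternating sum* is

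$$\operatorname{alt}(C)=\sum_{i\in\mathbb Z_h}(-1)^iw(v_iv_{i+1}).$$

**Lemma 4.3.** *In a $\kappa$-connected piece $H$, the signs of $\operatorname{alt}(C)$ for all aligned cycles can be found with $\tilde O(|E(H)|)$ comparisons.*

*Proof.* There are at most $n^Q$ aligned cycles, so it suffices to express each query of Theorem 3.1 as one comparison. Up to a known sign, both kinds of query have the form

$$\sum_{i=0}^{r-1}(-1)^i\big(w(p_ip_{i+1})-w(q_iq_{i+1})\big).\tag{1}$$

For $\operatorname{alt}(C)$, take $r=h/2$, $p_i=v_i$ and $q_i=v_{-i}$. For $\operatorname{alt}(C)-\operatorname{alt}(C')$, choose $c$ with $v_c\ne v'_c$, and take $r=h$, $p_i=v_{c+i}$ and $q_i=v'_{c+i}$. In both cases the sets $\{p_i,q_i\}$, $0\le i<r$, are disjoint. In the second case this follows from the colouring.

For each $0<i<r$ with $p_i\ne q_i$, join $p_i$ to $q_i$ by a path $R_i$. By Theorem 4.2 we can make these paths disjoint from each other and from the remaining vertices of the cycles, since deleting at most $2Q$ vertices leaves a $10Q$-connected graph.

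One path now uses $p_0p_1,\ q_1q_2,\ p_2p_3,\dots$ and another uses $q_0q_1,\ p_1p_2,\ q_2q_3,\dots$, both changing sides along the $R_i$. Their ends are $v_0,v_{h/2}$ in the first case and $v_c,v'_c$ in the second. Both are simple, and their weights differ by (1). ∎

As in colour-coding [2], we choose the colourings at random. A *test* consists of three independent uniform colourings, with $h=4$, $8$ and $Q$.

---

**Preprocess**$(G)$

1. Sort the edges by weight, and partition $G$ into pieces.
2. Draw $r_0=\lceil2L/\eta\rceil$ independent tests.
3. Apply Lemma 4.3 to each colouring of each test, in each $\kappa$-connected piece.

---

This takes $\tilde O(m)$ comparisons.

### 4.2 Batches of Comparisons

Let $T$ be a rooted tree in $G$, and let $x_a$ be the weight of the tree path from the root to $a$. Let $H$ be a $\kappa$-connected piece and $A\subseteq V(T)\cap V(H)$. A *batch on $A$* is a set of vertices $j\in V(H)\setminus V(T)$, each with two distinct designated neighbours $a_j,b_j\in A$ in $H$. We want the signs of the linear forms

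$$f_j=x_{a_j}+w(a_jj)-w(jb_j)-x_{b_j}.$$

Each sign can be asked directly, by comparing two simple paths from the root to $j$. We will find all of them with $\tilde O(|A|)$ expected comparisons, however large the batch is.

We view $j$ as an edge between $a_j$ and $b_j$ in a multigraph on $A$, and call it a *wedge*. We may exchange the names $a_j$ and $b_j$, which negates $f_j$.

#### 4.2.1 Sorting

A *frame* for a set $F$ of wedges is a simple path $R$ in $G$, possibly one vertex, with the following properties.

* It leads from a common ancestor $\mu$ of the $a_j$ to a common ancestor $\nu$ of the $b_j$. A vertex counts as its own ancestor.
* It avoids the vertices $j\in F$.
* Let $T_\mu$ be the union of the tree paths from $\mu$ to the $a_j$, and $T_\nu$ that from $\nu$ to the $b_j$. Then $T_\mu-\mu$, $R$ and $T_\nu-\nu$ are pairwise vertex-disjoint.

Given a frame and distinct $i,j\in F$, go from $i$ to $a_i$, up to $\mu$, along $R$, down to $b_j$, and on to $j$. This path is simple. Exchanging $i$ and $j$ gives another simple path, and the two weights differ by $f_i-f_j$. So the forms in $F$ can be sorted.

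A *class* is a set of wedges that has a frame and in which no vertex is both an $a$-end and a $b$-end. Let $N(F)$ be the number of endpoints of the wedges in $F$.

**Lemma 4.4.** *Without comparisons, a batch on $A$ can be partitioned into classes $F$ with $\sum_FN(F)=O(|A|L^2)$.*

*Proof.* A *bush at $c$* is a union of some of the following parts: $\{c\}$ and the subtrees of the children of $c$. For any set $U$ of at least two tree vertices, some bush contains between one third and two thirds of $U$. To see this, take the lowest $c$ whose subtree contains more than two thirds of $U$. Either one part contains at least a third, or we add parts until a third is reached.

Split $A$ by such a bush $Y$ at $c$. Recurse on the wedges inside $A\cap Y$ and on those inside $A\setminus Y$. This recursion has depth $O(L)$, so it suffices to partition the remaining wedges with total $O(|A|L)$.

Name their ends so that $a_j\in Y$ and $b_j\notin Y$. Let $z_j$ be the lowest common ancestor of $b_j$ and $c$. Any set of these wedges with a common value $z_j=z$ is a class, with the one-vertex frame $z$. Make one class of the wedges with $z_j=c$.

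The others have $b_j$ outside the subtree of $c$, and we partition them by a second recursion. If all current wedges have the same $a$-end, group them by $z_j$. Otherwise split their $a$-ends by a bush $Y'$ at a vertex $c'$ in the subtree of $c$. Among the wedges with $a_j\notin Y'$, let $j^*$ have the highest $z_j$, and put $\nu=z_{j^*}$. Divide the wedges into four sets:

1. $a_j\in Y'$ and $z_j=\nu$;
2. $a_j\in Y'$ and $z_j$ strictly below $\nu$;
3. $a_j\in Y'$ and $z_j$ strictly above $\nu$;
4. $a_j\notin Y'$.

Set 1 is a class. For set 2, take $\mu=c'$. Let $R$ follow the tree from $c'$ to $a_{j^*}$, pass through $j^*$ to $b_{j^*}$, and climb to $\nu$. Let $c''$ be the child of $\nu$ towards $c$. Then $T_\mu-\mu$ lies in $Y'\setminus\{c'\}$, and $T_\nu-\nu$ lies in the subtree of $c''$ but outside that of $c$. The first tree segment of $R$ stays in the subtree of $c$ and avoids $Y'\setminus\{c'\}$. The second avoids the subtree of $c''$. Hence $R$ is a frame.

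Recurse on sets 3 and 4. They share no endpoint, because $z_j$ is determined by $b_j$. Each has at most two thirds of the $a$-ends. So there are $O(L)$ levels, each contributing $O(|A|)$. ∎

#### 4.2.2 Inference

Fix $T$, $w$ and a class $F$, and put $N=N(F)$. For $j\in S\subseteq F$ and a given test, consider the signs of

* $f_i$ and $f_i-f_{i'}$ for all $i,i'\in S\setminus\{j\}$, and
* $\operatorname{alt}(C)$ for all cycles $C$ of $H$ aligned with a colouring of the test.

We say that $j$ is *inferred in $S$* if every weight function that agrees with $w$ on these signs also agrees on the sign of $f_j$. Enlarging $S$ preserves this property.

The wedges of $F$ form a bipartite multigraph. A cycle $j_1,\dots,j_{2r}$ in it is a cycle $C$ of length $4r$ in $H$. The terms $x_a$ cancel around the cycle, so for all weight functions

$$f_{j_1}-f_{j_2}+\dots-f_{j_{2r}}=\pm\operatorname{alt}(C).\tag{2}$$

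Let $S_0\subseteq S$ consist of wedges whose forms have one common sign. Rank them $1,2,\dots$ by increasing $|f_j|$, breaking ties arbitrarily. A *link* is a pair of wedges of $S_0$ with a common endpoint. Its *span* is the closed interval between their ranks. A cycle is *separated* if it is a concatenation of links with pairwise disjoint spans. Its *top link* is the one with the highest span.

**Lemma 4.5.** *The top link of a separated cycle $C$ contains a wedge $j(C)$, not depending on the test, that is inferred in $S$ whenever $C$ is aligned.*

*Proof.* By symmetry assume that the common sign is $+$ or $0$. Name the wedges $j,j^*$ of the top link so that (2) reads

$$f_j-f_{j^*}+\sum_{(i,i')}\pm(f_{i'}-f_i)=\pm\operatorname{alt}(C)$$

with a right side that is nonnegative at $w$. The sum is over the other links, with $i'$ ranked above $i$.

If the common sign is $0$, every term except $f_j$ is known to vanish. If it is $+$, the known order and the disjointness of the spans give $\sum|f_{i'}-f_i|<f_{j^*}$. Since the right side is known to be nonnegative, $f_j>0$. ∎

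One separated cycle is unlikely to be aligned, so we need many that overlap little. We find them among closed walks in an expander, an approach used for rainbow cycles and subdivisions in [9, 10].

Let $K$ be a simple bipartite graph with at most $n$ edges, minimum degree at least $\tau$, and conductance at least $1/(4L)$. Here conductance is the least ratio of the size of a cut to the smaller degree sum of its two sides. Suppose each edge has two labels, and each value of either label occurs on at most three edges at any vertex.

Draw a closed walk $u_0,\dots,u_\ell=u_0$ with probability proportional to $\prod_{i<\ell}1/\deg(u_i)$. This distribution is invariant under rotation. Step $i$ has three *attributes*: the vertex $u_i$ and the two labels of the edge $u_{i-1}u_i$.

**Lemma 4.6.** *Given $(u_0,u_1)$, any $t$ specified attributes of steps $2,\dots,\ell$, other than $u_\ell$, take prescribed values with probability at most $3Q^{-4t}$.*

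*Proof.* Let $\Pi$ be the transition matrix of the simple random walk on $K$. Its stationary distribution satisfies $\pi(v)\ge1/(2n)$. Put $\rho_r(u,v)=\Pi^r(u,v)/\pi(v)$.

Conductance $\phi$ implies that the second eigenvalue is at most $1-\phi^2/2$ [16]. The spectrum is symmetric, so all eigenvalues other than $\pm1$ have absolute value at most $1-1/(32L^2)$. If $r\ge g$ has the parity of a $u$–$v$ walk, the spectral expansion gives

$$|\rho_r(u,v)-2|\le2n\,e^{-g/(32L^2)}\le1.$$

For the other parity, $\rho_r(u,v)=0$.

Given $(u_0,u_1)$, the rest of the closed walk is a random walk of $\ell-1$ steps from $u_1$, conditioned to end at $u_0$. In an unconditioned walk, each step reveals three attributes. Given the past, it meets any nonempty prescription on them with probability at most $3/\tau$. So $t$ prescriptions are met with probability at most $(3/\tau)^{t/3}=(2Q^4)^{-t}$.

**Case I:** $t>L$. The conditioning event has probability at least $1/(2n)\ge2^{-t}$, and the bound follows.

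**Case II:** $t\le L$. There are $L+1$ disjoint windows of $g$ consecutive steps among steps $2,\dots,\ell$. One of them, from $u_i$ to $u_{i+g}$, has no prescribed attribute. Consider the part before this window and the reverse of the part after it. By reversibility, their joint law has density

$$\rho_g(u_i,u_{i+g})/\rho_{\ell-1}(u_1,u_0)\le3$$

with respect to two independent random walks from $u_1$ and $u_0$. These two walks reveal all the prescribed attributes, at most three per step. The probability is therefore at most $3(2Q^4)^{-t}$. ∎

**Lemma 4.7.** *Every $S\subseteq F$ with $|S|\ge DN$ contains a wedge that is inferred in $S$ with probability at least $\eta$ over a random test.*

*Proof.* Choose $S_0\subseteq S$ with a common sign and $M\ge DN/3$ wedges. Note that $N\le M\le n$. Two wedges of $S_0$ with the same endpoints form a separated cycle of length 4 in $H$. It is aligned with probability at least $4^{-4}\ge\eta$, and Lemma 4.5 applies. So assume that there are no such wedges.

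*Step 1: choosing links.* Repeatedly remove from $S_0$ a link of smallest rank difference. What remains at the end is a matching, so we obtain at least $M/4$ disjoint links. Each has a *centre*, the common endpoint of its wedges, and two distinct *ends*. Keep at least $M/(8L)$ links whose centres are on the same side and whose rank differences lie in one range $[\Lambda,2\Lambda)$.

If two kept links share an end $u$, their wedges at $u$ differ in rank by at least $\Lambda$. Indeed, those two wedges were an available link when the earlier of the two links was removed.

The *level* of a link is $\lfloor r/\Lambda\rfloor$, where $r$ is its lower rank. A link of level $i$ has its span in $[i\Lambda,(i+3)\Lambda)$. Hence at most three links of one level share an end. Keep a third of the links, with levels congruent modulo 3. Links of different levels now have disjoint spans. Links sharing an end have distinct centres, because there are no parallel wedges.

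Two links with the same ends and different levels form a separated cycle of length 8 in $H$. It is aligned with probability at least $8^{-8}\ge\eta$, and we are done. Otherwise at most three links have the same ends. Keep one of them, regard each link as an edge between its ends, and pass to a bipartite subgraph with at least half the edges. We obtain a simple bipartite graph on at most $N$ vertices, with at least $M/(144L)\ge2\tau N$ edges.

*Step 2: an expander.* As in [19], choose a subgraph $K$ maximizing $e/v^{1+1/L}$, where $e$ and $v$ count its edges and vertices. Since $N^{1/L}\le2$, we have $e/v\ge\tau$.

By maximality, every vertex set $X$ meets at least $|X|e/v$ edges of $K$. So the minimum degree is at least $\tau$. If $|X|\le v/2$, maximality also shows that at most $2^{-1/L}|X|e/v$ edges lie inside $X$. Thus a fraction at least $1-2^{-1/L}\ge1/(2L)$ of the edges meeting $X$ leave $X$, and the conductance is at least $1/(4L)$. Lemma 4.6 applies to $K$, with centres and levels as labels.

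*Step 3: many cycles for one wedge.* Call a closed walk *clean* if no two of its steps agree in vertex, in centre, or in level. By rotation invariance and Lemma 4.6 with $t=1$, a random closed walk fails to be clean with probability at most $\binom\ell2\cdot9Q^{-4}\le1/2$. (Consecutive vertices are always distinct.) A clean walk is a separated cycle of length $Q$ in $H$.

By rotation invariance again, with probability at least $1/(2\ell)$ the walk is clean and starts with its top link. Fix $(u_0,u_1)$ for which this holds conditionally, and let $\omega$ be the conditional law. One of the two wedges of the first link, say $j$, equals $j(C)$ for a family $\mathcal C$ of these cycles with

$$\omega(\mathcal C)\ge\frac1{4\ell}=\frac1Q.$$

*Step 4: one of them is aligned.* Index each $C\in\mathcal C$ along the walk, starting at $u_0$. For the random colouring with $Q$ colours, put

$$Z=\sum_{C\in\mathcal C}\omega(C)\,Q^Q\,\mathbf 1[C\text{ is aligned}].$$

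Then $\mathbb EZ=\omega(\mathcal C)$.

Two cycles $C,C'\in\mathcal C$ share the five vertices of the first link. Suppose they agree at exactly $t$ of the $2\ell-3$ other positions that hold ends or centres. If they have the same wedge at some position, they also agree at the adjacent centre. So they agree at no more than $5+3t$ positions in all. If a vertex occupies different positions in $C$ and $C'$, they cannot both be aligned. Hence both are aligned with probability at most $Q^{-2Q+5+3t}$.

Fix $C$ and sum over the set $X$ of end and centre positions at which $C'$ agrees with it. Lemma 4.6 gives

$$\sum_{C'}\omega(C')Q^{3t}\le\sum_XQ^{3|X|}\cdot3Q^{-4|X|}\le3\left(1+\frac1Q\right)^{2\ell}<5.$$

Thus $\mathbb EZ^2\le5Q^5\omega(\mathcal C)$, and

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{5Q^6}=\eta.$$

When $Z>0$, Lemma 4.5 shows that $j$ is inferred. ∎

#### 4.2.3 Resolving a Batch

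We apply the following procedure to each class of Lemma 4.4. The sampling argument is that of [11], with a fresh test in each round.

---

**Resolve**$(F)$

1. Put $U\leftarrow F$ and $N\leftarrow N(F)$.
2. For $i\leftarrow1$ to $r_0$, as long as $|U|\ge2DN$:
   * Choose a uniformly random $S'\subset U$ of size $2DN-1$.
   * Ask for the signs of its forms, and sort them using the frame.
   * Remove $S'$ from $U$. Also remove every $j$ inferred in $S'\cup\{j\}$ by test $i$, recording its sign.
3. Ask directly for the signs left in $U$.

---

*Correctness:* Every recorded sign is either asked or implied by answers already received.

**Lemma 4.8.** *After preprocessing, a batch on $A$ that does not depend on the random choices is resolved with $\tilde O(|A|)$ expected comparisons.*

*Proof.* Consider any set $S$ of $2DN$ wedges of a class. Fewer than $DN$ of them are inferred in $S$ with probability below $\eta$. Otherwise Lemma 4.7, applied to those wedges, gives a contradiction.

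At the start of round $i$, the set $U$ is independent of test $i$. Let $j$ be uniform in $U\setminus S'$. Given the set $S=S'\cup\{j\}$, the wedge $j$ is uniform in $S$. So it is removed with probability at least $\eta/2$.

Unless the loop stops early, it therefore leaves at most $n(1-\eta/2)^{r_0}\le1$ wedges in expectation. Stopping early leaves fewer than $2DN$. Each round costs $O(DNL)$ comparisons, so the class costs $\tilde O(N)$. Sum over the classes using Lemma 4.4. ∎

### 4.3 Forward Pass

We run Dijkstra's algorithm from $s$, with $T$ the current shortest-path tree on the settled vertices. Following Spira [17], a settled vertex offers its sorted edges one at a time. We group settled vertices by the logarithmic method of Bentley and Saxe [3]. Chan and Efrat [5] similarly drive Dijkstra's algorithm by a dynamic search structure, in a geometric setting.

In each piece $H$, the settled vertices are partitioned into *blocks* whose sizes are distinct powers of two. For a block $A$ and an unsettled $j\in V(H)$, let $W_A(j)$ be the set of neighbours $a\in A$ of $j$ in $H$ that minimize $d(s,a)+w(aj)$. If this set is nonempty, its first member in a fixed vertex order *owns* $j$ in $A$.

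Each $a\in A$ that owns an unsettled vertex has one *candidate* in $H$. It is the tree path to $a$, followed by the lightest edge to an unsettled vertex that $a$ owns in $A$. This edge is known from preprocessing. Candidates are simple paths, and we keep them in a balanced search tree ordered by weight. All ties are broken by a fixed rule.

---

**ForwardPass**$(s)$

Settle $s$. Create the block $\{s\}$ and its candidate in each piece containing $s$. While some vertex is unsettled:

1. Take the lightest candidate. Let its last edge be $aj$.
2. For each block $A$ in which $j$ has an owner, compare the candidate with the path to $j$ through that owner. Let $P_s(j)$ be the union of the sets $W_A(j)$ for which the weights are equal.
3. Add $aj$ to $T$, settling $j$. Create the block $\{j\}$ in each piece containing $j$.
4. While a piece has two blocks $A_1,A_2$ of equal size, merge them into $A$. The unsettled vertices with an owner in both, together with those owners, form a batch on $A$. Resolve it. Each $W_A(\cdot)$ is then $W_{A_1}(\cdot)$, $W_{A_2}(\cdot)$ or their union.
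5. Update the candidates of the former owners of $j$ and of all members of new blocks.

---

*Correctness:* Consider an edge $a'j'$ of a piece, with $a'$ settled and $j'$ unsettled. The owner of $j'$ in the block of $a'$ has a candidate of weight at most $d(s,a')+w(a'j')$. So Step 1 makes a valid choice for Dijkstra's algorithm. Since weights are positive, every predecessor of $j$ is already settled, and Step 2 finds exactly the predecessors. A merge in a single-edge piece has an empty batch, so **Resolve** is called only in $\kappa$-connected pieces.

*Comparisons:* Let $n^*=\sum_H|V(H)|\le\kappa^2n$. A vertex of a piece belongs to at most $L+1$ of its blocks over time. So the sizes of all blocks ever created sum to $O(n^*L)$. When $j$ is settled, it has at most $L+1$ owners in each piece containing it. Hence Step 2 makes $O(n^*L)$ comparisons in total, and there are $O(n^*L)$ candidate updates, each costing $O(L)$ comparisons.

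**Resolve** always returns the true signs. The sequence of batches is therefore determined by $G$, $w$ and $s$, and Lemma 4.8 applies to each batch. Together they cost $\tilde O(n^*L)=\tilde O(n)$ expected comparisons. We have proved our main theorem.

**Theorem 4.9.** *Let $G$ be a connected undirected graph with positive real weights. A randomized simple-path algorithm that never errs makes $\tilde O(m)$ comparisons in preprocessing, and then finds all sets $P_s(v)$ for any fixed source $s$ with $\tilde O(n)$ expected comparisons. In particular, all shortest paths and the betweenness of all vertices can be found with $\tilde O(n^2)$ expected comparisons of simple paths.*

By Theorem 2.2, the last bound is optimal up to a polylogarithmic factor when $m=\Theta(n^2)$.

## 5 Open Problems

1. Do $\tilde O(m)$ comparisons of simple paths suffice in every undirected graph? For $m=O(n)$, Theorem 4.9 does not improve on $nm$, and a quadratic lower bound for simple paths remains possible.
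2. Can the computation between comparisons be made fast? As described, our preprocessing enumerates quasi-polynomially many cycles. We have not ruled out an $\Omega(nm)$ bound on the *running time* of simple-path algorithms.
3. Can Theorem 4.9 be made deterministic?
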